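\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\title[A go theorem for feedforward networks]{A go theorem for one-layer feedforward networks with log-concave inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Sc}{\mathcal S}

\begin{document}

\begin{abstract}
Recurrent connections are widely thought to confine neural activity to a restricted set of patterns. Giusti and Itskov showed that the maximal patterns of a code cannot reveal this, since every antichain is the set of maximal patterns of some one-layer feedforward network. We show that the frequencies of the patterns can rule out such a network, provided that its input is log-concave. If each neuron fires with probability at most $p<1/e$, then for every antichain of nonempty patterns of size at most $k$, the response falls outside the antichain with probability at least $c(p)/\log(2k)$. This holds for all weights and all numbers of neurons and inputs, and a recurrent network with mutual inhibition can violate it. We also characterize the population codes, with finitely many types of noisy neurons, that these feedforward networks can approximate at every population size. Their neural manifolds are homeomorphic to convex sets, so rings and tori are excluded.

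The proof of the main theorem combines localization of log-concave measures with an estimate from the Kakeya problem. A by-product is a correlation inequality that needs no symmetry: $\mu(\bigcap K_i)\ge\prod\mu(K_i)^{C(p)}$ for every log-concave probability measure $\mu$ and all closed convex sets with $\mu(K_i)\ge 1-p$, where $p<1/e$. The threshold $1/e$ in this inequality is sharp.
\end{abstract}

\maketitle

\section{Introduction}

A standard explanation for the abundance of recurrent connections in the brain is that they restrict the patterns of activity a population can display. For this explanation to be testable, some restrictions must be out of reach of a single feedforward layer, and they must remain recognizable in noisy data.

Giusti and Itskov \cite{GI} looked for such restrictions among combinatorial codes. They found codes that no one-layer network produces, but observed that a little noise erases the evidence. They then kept only the maximal patterns of a code, and proved a ``no-go'' theorem: every collection of maximal patterns, and hence every finite homotopy type, arises from a one-layer network. Stronger obstructions have since been found using collapsibility \cite{CFS}, shellability \cite{IKR} and oriented matroids \cite{KLR}. All of them concern the exact list of codewords. They show that some unwanted pattern must occur, but not that it occurs often enough to be told apart from noise.

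We prove lower bounds on how often unwanted patterns occur. This requires an assumption on the input, since a network can otherwise inherit any code from the previous layer. In \cite{GI} the input ranges over a convex set. We make the corresponding probabilistic assumption, that its distribution is log-concave. The Gaussian case is the well-studied dichotomized Gaussian model \cite{MOB}. We allow every log-concave distribution, in every dimension.

Our main result is a ``go'' theorem. Suppose that each neuron fires with probability at most $p<1/e$. Then for \emph{every} prescribed collection of nonempty maximal patterns, each of size at most $k$, the network responds with some other pattern at least a fraction $c(p)/\log(2k)$ of the time. In particular, a sparse feedforward layer cannot select a single winner without a fixed rate of error, whereas recurrent inhibition can make that rate arbitrarily small. The same tools give a lower bound on the probability that all neurons are silent. This is a version of the Gaussian correlation inequalities of \v Sid\'ak \cite{Sidak} and Royen \cite{Royen} for arbitrary log-concave measures and convex sets of large measure, with a constant in the exponent.

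Topology also becomes informative again. Consider a population made of finitely many types of noisy neurons. If it can be approximated, at every size, by one-layer networks with log-concave inputs, then its neural manifold is homeomorphic to a convex set. For a recurrent ring network this determines the exact coupling strength above which recurrence can be detected in large populations.

\section{Background}

A \emph{one-layer feedforward network} has $m$ inputs, $n$ uncoupled output neurons, a real weight matrix $U$ and real thresholds $\theta_i$. Neuron $i\in[n]=\{1,\dots,n\}$ fires when the input $y$ lies in the halfspace
\[
H_i=\{y\in\R^m \mid (Uy)_i>\theta_i\}.
\]
The \emph{pattern} evoked by $y$ is $\sigma(y)=\{i\mid y\in H_i\}$. A family $\M\subseteq 2^{[n]}$ is an \emph{antichain} if none of its members contains another. The no-go theorem of \cite{GI} states that every nonempty antichain is the set of maximal elements of $\{\sigma(y)\mid y\in\R^m_{\ge0}\}$ for some network.

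A probability measure $\mu$ on $\R^m$ is \emph{log-concave} if it has a density with concave logarithm on the affine hull of its support. We write $\dim\mu$ for the dimension of this hull. Examples are Gaussians, products of exponential or logistic distributions, uniform distributions on convex bodies, and point masses.

A \emph{feedforward distribution} is the law of $\sigma=\sigma(y)$ for some one-layer network and some log-concave input $y$. Equivalently, it is the law of $\{i\mid X_i>0\}$ for a log-concave vector $X\in\R^n$. The \emph{rate} of neuron $i$ is $\PP(i\in\sigma)$, and a distribution of patterns is \emph{$p$-sparse} if all rates are at most $p$. Distances between distributions are measured in total variation.

Gaussian or logistic noise private to each neuron is covered by this definition, since it can be counted among the inputs. We do not require the inputs to be nonnegative or the weights to obey Dale's law, which only makes the obstructions stronger. Feedforward distributions remain feedforward when we restrict them to a subpopulation. They also remain feedforward when we condition on the states of some neurons, since this confines $y$ to a convex set.

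\section{Results}

The simplest restriction that a network could impose is that some neuron is always active, as when place fields cover an environment. A sparse feedforward layer cannot impose it.

\begin{thm}\label{T:silence}
For every $0<p<1/e$ there are constants $C$ and $C'$, depending only on $p$, with the following properties.
\begin{enumerate}
\item[(a)] If $\mu$ is log-concave and $K_1,\dots,K_n$ are closed convex sets with $p_i=1-\mu(K_i)\le p$, then
\begin{equation}\label{eq:corr}
\mu\Big(\bigcap_i K_i\Big)\ \ge\ \exp\Big(-C\sum_i p_i\Big)\ \ge\ \prod_i\mu(K_i)^C .
\end{equation}
In particular, every $p$-sparse feedforward distribution satisfies $\PP(\sigma=\emptyset)\ge\exp(-C\,\E|\sigma|)$.
\item[(b)] If a $p$-sparse feedforward distribution satisfies $\PP(|\sigma|>k)\le 1/20$ for an integer $k\ge1$, then $\PP(\sigma=\emptyset)\ge e^{-C'k}$.
\end{enumerate}
For $p=1/e$, no constant $C$ satisfies (a), even for halfspaces.
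\end{thm}

For halfspaces, the proof of (a) uses only classical facts, and gives $C=31$ when $p=1/5$. For general convex sets, and hence for (b), it uses the recent solution of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BK}. None of our other results depends on that solution.

Silence may be exponentially rare when many neurons are active together. Our central result shows that some unwanted pattern is nevertheless common.

\begin{thm}[Go Theorem]\label{T:go}
Let $0<p<1/e$, let $\sigma$ have a $p$-sparse feedforward distribution, and let $\M$ be an antichain of nonempty patterns.
\begin{enumerate}
\item[(a)] If every member of $\M$ has at most $k\ge1$ elements, then
\[
\PP(\sigma\notin\M)\ \ge\ \frac{c}{\log(2k)},
\]
where $c>0$ depends only on $p$.
\item[(b)] If every rate is at least $\eta>0$, and any two neurons are in different states with probability at least $\eta$, then $\PP(\sigma\notin\M)\ge c'$, where $c'>0$ depends only on $p$ and $\eta$.
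\end{enumerate}
\end{thm}

For independent neurons, bounds on the probability of an antichain go back to Sperner \cite{Sperner}. Here the neurons may be strongly dependent. In (a), their rates may also be arbitrarily small, and many of them may be near copies of each other.

The obstruction is stable under noise. Let $Q$ be any $p$-sparse distribution concentrated on $\M$, and let $p'=(p+1/e)/2$. A feedforward distribution within distance $p'-p$ of $Q$ is $p'$-sparse, so Theorem~\ref{T:go} applies to it. Hence $Q$ is at distance at least $c''(p)/\log(2k)$ from \emph{all} feedforward distributions.

Such distributions are natural for recurrent networks. The weights $\exp(-\beta(|\sigma|-k)^2)$ define the equilibrium of a stochastic network with pairwise inhibition. As $\beta\to\infty$, this equilibrium tends to the uniform distribution on $k$-element sets, which is $\frac13$-sparse when $n\ge3k$. Likewise, the supports of the stable fixed points of a symmetric threshold-linear network with constant drive form an antichain \cite{CM}.

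The unwanted patterns cannot be dismissed as moments of silence. Let $\tau\notin\M$ be a pattern with $\PP(\tau\subseteq\sigma)>0$, and suppose that $\PP(j\in\sigma\mid\tau\subseteq\sigma)\le p$ for all $j\notin\tau$. Conditioning on $\tau\subseteq\sigma$ and applying the two theorems to the remaining neurons gives
\begin{align*}
\PP(\sigma=\tau\mid\tau\subseteq\sigma)&\ge\exp\big(-C\,\E\big[\,|\sigma\setminus\tau|\ \big|\ \tau\subseteq\sigma\big]\big),\\
\PP(\sigma\notin\M\mid\tau\subseteq\sigma)&\ge c/\log(2k).
\end{align*}
The first bound is a quantitative counterpart of the local obstruction of \cite{GI}, which forces certain patterns $\tau$ to occur.

\medskip
We next turn to topology, where no sparsity is needed. Let $\pi$ be a probability measure whose support $\Sc$ is a compact subset of $(0,1)^T$. Take $n$ neurons of each of $T$ types, draw $r\sim\pi$, and let the neurons fire independently, those of type $a$ with probability $r_a$. We denote the resulting \emph{population code} by $Q_n^\pi$ and call $\Sc$ its \emph{neural manifold}. Ring-shaped and toroidal manifolds have been reported for head direction cells \cite{Chaudhuri} and grid cells \cite{Gardner}.

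\begin{thm}\label{T:manifold}
The following are equivalent.
\begin{enumerate}
\item[(i)] Every $Q^\pi_n$ is a limit of feedforward distributions.
\item[(ii)] Every $Q^\pi_n$ is a feedforward distribution.
\item[(iii)] $\pi$ is the law of $(F_1(Z_1),\dots,F_T(Z_T))$, where $Z$ is a log-concave vector and each $F_a$ is the distribution function of a log-concave density on $\R$.
\end{enumerate}
These conditions imply that $\Sc$ is homeomorphic to a compact convex set.
\end{thm}

Thus, if $\Sc$ is a circle or a torus, or is disconnected, some $Q_{n_0}^\pi$ is at a distance $\varepsilon>0$ from all feedforward distributions. By restriction, the distance is at least $\varepsilon$ for all $n\ge n_0$. Every finite homotopy type occurs in the setting of \cite{GI}, but only that of a point occurs here.

As an application, place $n\ge3$ neurons at the angles $\varphi_i=2\pi i/n$, and write $s_i=1$ or $s_i=-1$ according to whether neuron $i$ fires. The \emph{ring network} with coupling $\beta>0$ has equilibrium distribution
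\[
R_{n,\beta}(s)\ \propto\ \exp\Big(\frac{\beta}{2n}\sum_{i,j}\cos(\varphi_i-\varphi_j)\,s_is_j\Big).
\]

\begin{prop}\label{P:ring}
If $\beta\le2$, then $R_{n,\beta}$ is a feedforward distribution for every $n\ge3$. If $\beta>2$, its distance from the feedforward distributions is bounded away from zero as $n\to\infty$.
\end{prop}

One caveat is that the assumption on the input cannot be dropped, or replaced by independence. Given any distribution $Q$, use one input for each pattern $\tau$, with weight $1$ onto the neurons of $\tau$ and $-1$ onto the others, and set the thresholds to zero. Let $y_\tau=(Q(\tau)/E_\tau)^N$, where the $E_\tau$ are independent standard exponential variables. The largest input is $y_\tau$ with probability $Q(\tau)$, and as $N\to\infty$ it outweighs all the others together. So the law of $\sigma$ tends to $Q$. In this example the heavy-tailed input has already chosen the winner.

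\section{Conclusions}

A one-layer feedforward network can have any maximal patterns. If it is sparse and its input is log-concave, however, it cannot keep its responses among them. This gives a noise-tolerant obstruction of the kind sought in \cite{GI}, for every antichain of nonempty patterns. For large noisy populations, a hole in the neural manifold is a second such obstruction. Observing either one shows that recurrence, a hidden layer, or an input that is not log-concave is shaping the code.

We do not know whether the logarithm in Theorem~\ref{T:go}(a) is necessary. That theorem fails for $p=1/2$, as two opposite halfspaces show, and the range $1/e\le p<1/2$ remains open. Our constants are too weak for direct use on data, and the proof of Theorem~\ref{T:manifold} gives no value for $n_0$ or $\varepsilon$.

\section{Proofs of the main results}

We use the following facts; see \cite{BGVV,LoVe} for (F1)--(F3). A measure is \emph{isotropic} if it has mean zero and identity covariance.

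\begin{enumerate}
\item[(F1)] Log-concavity is preserved by affine maps, products, weak limits, conditioning on convex sets, and reweighting by positive log-concave functions. Log-concave measures have convex support. The tail $s\mapsto\PP(Y>s)$ of a log-concave variable is log-concave.
\item[(F2)] (Gr\"unbaum's inequality.) A nonconstant log-concave variable $Y$ satisfies $\PP(Y>\E Y)\ge1/e$.
\item[(F3)] An isotropic log-concave density on $\R$ is at most $1$. On $\R$ or $\R^2$ it is at most $C_0e^{-c_0|x|}$, with absolute constants $C_0,c_0>0$.
\item[(F4)] (Fradelizi \cite{Fradelizi}.) A log-concave density $f$ on $\R^d$ with mean zero satisfies $\sup f\le e^df(0)$.
\item[(F5)] (The KLS theorem \cite{BKL,BK}, in integrated form.) There is an absolute constant $c_1>0$ with the following property. If $\nu$ is isotropic and log-concave, $\nu(K)\ge1/2$, and $K_s$ is the open $s$-neighborhood of $K$, then $1-\nu(K_s)\le e^{-c_1s}(1-\nu(K))$.
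\item[(F6)] (Lee and Vempala \cite[Theorem 12]{LeVe}, with Cheeger's inequality.) If $X$ is log-concave with covariance $A$, then $\operatorname{Var}g(X)\le C_1(\operatorname{tr}A^2)^{1/2}\,\E|\nabla g(X)|^2$ for smooth $g$, with an absolute constant $C_1$.
\end{enumerate}

Conditioning $\mu$ on a large ball changes the measure of every set by arbitrarily little, and $p$ may be increased slightly. It therefore suffices to prove Theorems~\ref{T:silence}(a) and~\ref{T:go}(a) for compactly supported inputs. We write $\mu(g)=\int g\,d\mu$.

\subsection{Localization and contraction}

The first lemma lowers the dimension while preserving a few averages. It is a form of the localization lemma of Lov\'asz and Simonovits \cite{LS} and of Fradelizi and Gu\'edon \cite{FG}. The Appendix proves the form that we need.

\begin{lem}\label{L:loc}
Let $\mu$ be log-concave with compact support, and let $f_1,\dots,f_d$ be bounded Borel functions. There are random log-concave probability measures $\mu_0=\mu,\mu_1,\mu_2,\dots$ and $\mu_\infty$, supported inside $\operatorname{supp}\mu$, such that almost surely:
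\begin{enumerate}
\item[(a)] $\mu_{t+1}=(1+\ell_t)\mu_t$, where $\ell_t$ is affine and $|\ell_t|\le1/2$ on $\operatorname{supp}\mu$;
\item[(b)] $\mu_t(f_j)=\mu(f_j)$ for all $j$ and all $t\le\infty$;
\item[(c)] $\dim\mu_\infty\le d$.
\end{enumerate}
For each bounded Borel function $g$, we have $\mu_t(g)\to\mu_\infty(g)$ almost surely and $\E\mu_\infty(g)=\mu(g)$.
\end{lem}

The second lemma concerns moving the input towards its mean. In a sparse network this can only switch neurons off, and its cost is controlled by the dimension.

\begin{lem}\label{L:contract}
Let $\nu$ be log-concave with mean zero and $\dim\nu\le d$. Let $t\ge1$ and $0<q<1/e$.
\begin{enumerate}
\item[(a)] $\nu(tE)\le t^{2d}\nu(E)$ for every Borel set $E$.
\item[(b)] Let $H=\{\ell>a\}$ with $\ell$ linear, and suppose that $\nu(H)\le q$. Then $tH\subseteq H$ and $\nu(tH)\le(eq)^{t-1}\nu(H)$. If $\nu(H)>0$, then $a>0$.
\item[(c)] There is $t_0=t_0(q)>1$ such that $1-\nu(t_0K)\le\frac12(1-\nu(K))$ for every closed convex $K$ with $\nu(K)\ge1-q$.
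\end{enumerate}
\end{lem}

\begin{proof}
The affine hull of the support is a linear subspace. In (a) and (c) we work inside it and take its dimension to be $d\ge1$, since dimension zero is trivial.

(a) Let $f$ be the density. Log-concavity and (F4) give
\[
f(x)\ge f(tx)^{1/t}f(0)^{1-1/t}\ge f(tx)\,e^{-d(1-1/t)}\ge t^{-d}f(tx).
\]
Hence $\nu(tE)=t^d\int_Ef(tx)\,dx\le t^{2d}\nu(E)$.

(b) We have $tH=\{\ell>ta\}$. If $\ell=0$ almost surely, then $a\ge0$ and both sets are null. Otherwise the tail $G(s)=\nu(\ell>s)$ satisfies $G(0)\ge1/e>q$, so $a>0$. Since $G$ is log-concave,
\[
G(ta)\le G(a)^tG(0)^{1-t}\le(eq)^{t-1}G(a).
\]

(c) For halfspaces this follows from (b), with $(eq)^{t_0-1}=1/2$. In general, make $\nu$ isotropic by a linear map, and let $\kappa=1/e-q$. If $z\notin K$, there is a unit vector $u$ such that $\{x\mid\langle u,x\rangle>\langle u,z\rangle\}$ misses $K$. This halfspace has measure at most $q$, so (F2) and (F3) give $\langle u,z\rangle\ge\kappa$. Thus $K$ contains the open ball of radius $\kappa$ about the origin. It follows that $tK=K+(t-1)K$ contains the open $(t-1)\kappa$-neighborhood of $K$, and (F5) finishes the proof.
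\end{proof}

We also need to gather the neurons into few groups that rarely fire.

\begin{lem}\label{L:group}
Suppose that all rates are at most $p$, where $p\ge3/10$, and that $\PP(|\sigma|>k)\le1/20$ for some $k\ge1$. Then $[n]$ can be partitioned into at most $8k$ groups $G$, each with $\PP(\sigma\cap G\ne\emptyset)\le p$.
\end{lem}

\begin{proof}
Give neuron $i$ the weight $\PP(i\in\sigma,\ |\sigma|\le k)$. The total weight is at most $k$. Start from singletons, and merge two groups whenever their combined weight is at most $1/4$. At the end any two groups together weigh more than $1/4$, so there are at most $8k$ groups. A group that is not a singleton meets $\sigma$ with probability at most $1/4+1/20\le p$.
\end{proof}

\subsection{Silence}

\begin{proof}[Proof of Theorem~\ref{T:silence}]
(a) The second inequality in \eqref{eq:corr} follows from $e^{-x}\ge1-x$. For the first, put $P=\bigcap K_i$ and $\lambda=\sum p_i$. Take $t=t_0(p)$ from Lemma~\ref{L:contract}(c), and let
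\[
C=\max\{2,\ 8p^{-1}\log t\}.
\]
We show by induction on $j\ge0$ that $\mu(P)\ge e^{-C\lambda}$ whenever $\mu$ has compact support and $\lambda\le2^{j-1}$. If $\lambda\le1/2$, then $\mu(P)\ge1-\lambda\ge e^{-2\lambda}$.

Suppose that $\lambda>1/2$. Partition $[n]$ into the least possible number $d$ of groups $G$ with $\sum_{i\in G}p_i\le p$. Then $d\ge2$, and any two groups have combined sum greater than $p$, so $d\le2\lambda/p$. Apply Lemma~\ref{L:loc} to the $d$ functions $\sum_{i\in G}(1-1_{K_i})$. Almost surely, $\nu=\mu_\infty$ satisfies
\[
\dim\nu\le d,\qquad 1-\nu(K_i)\le p,\qquad \sum_i(1-\nu(K_i))=\lambda .
\]
Move the origin to the mean of $\nu$. By Lemma~\ref{L:contract}(c), the induction hypothesis applies to $\nu$ and the sets $tK_i$, and gives $\nu(tP)\ge e^{-C\lambda/2}$. By Lemma~\ref{L:contract}(a),
\[
\nu(P)\ge t^{-4\lambda/p}e^{-C\lambda/2}\ge e^{-C\lambda}.
\]
Since $\mu(P)=\E\mu_\infty(P)$, the induction is complete. For halfspaces and $p$ close to $1/5$, the choice $(ep)^{t-1}=1/2$ gives $C<31$.

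(b) We may assume that $p\ge3/10$. Apply (a) to the convex sets $\R^m\setminus\bigcup_{i\in G}H_i$, where $G$ runs over the groups of Lemma~\ref{L:group}.

For sharpness, let $y$ be uniform on the simplex $\{y\in\R^n_{\ge0}\mid\sum y_i=1\}$, and let neuron $i$ fire when $y_i>a=1-e^{-1/(n-1)}$. Each rate is $(1-a)^{n-1}=1/e$. The silent region lies in $\{\sum y_i=1,\ \text{all }y_i\le a\}$, which is a reflected copy of the simplex scaled by $na-1\le1/(n-1)$. So $\PP(\sigma=\emptyset)\le(n-1)^{-(n-1)}$, while $\E|\sigma|=n/e$.
\end{proof}

\subsection{Proof of the ``go'' Theorem \ref{T:go}}

The proof has two steps. In dimension at most $2D$ we can contract the input by the factor $1+1/D$ at bounded cost. If the pattern changes, it strictly decreases, so one of the two patterns is outside $\M$. We first show that the pattern often changes if there are $D$ sufficiently different neurons that fire often. We then localize so as to produce such neurons.

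The first step adapts C\'ordoba's second moment argument for the planar Kakeya problem \cite{Cordoba}.

\begin{prop}\label{P:cross}
Let $0<\eta\le q<1/e$. Let $\nu$ be log-concave with $\nu(H_i)\le q$ for all $i$. Suppose that $J$ is a set of $D\ge1$ neurons with $\nu(H_j)\ge\eta$ for $j\in J$, and that $\dim\nu\le2D$. Then for every antichain $\M$,
\[
\nu(\sigma\notin\M)\ge\frac{c(\eta,q)}{\mathcal E},\qquad\text{where}\quad
\mathcal E=\frac1{D^2}\sum_{i,j\in J}\frac1{1/D+\nu(H_i\triangle H_j)}
\]
and $c(\eta,q)>0$.
\end{prop}

\begin{proof}
In this proof $C$ denotes constants that depend only on $\eta$. Move the origin to the mean of $\nu$. Put $\delta=1/D$, $t=1+\delta$ and $F=\{y\mid\sigma(y)\notin\M\}$. By Lemma~\ref{L:contract}(b), for $j\in J$ we can write $H_j=\{Y_j>1\}$ with $Y_j$ linear. The slab
\[
S_j=H_j\setminus tH_j=\{1<Y_j\le1+\delta\}
\]
satisfies
\begin{equation}\label{eq:slab}
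\nu(S_j)\ge(1-(eq)^\delta)\,\eta\ge(1-eq)\,\eta\,\delta .
\end{equation}
Let $B=\bigcup_{j\in J}S_j$. Since $tH_i\subseteq H_i$ for every $i\in[n]$, we have $\sigma(y/t)\subseteq\sigma(y)$ for all $y$. The inclusion is strict when $y\in B$. Hence $B\subseteq F\cup tF$, and Lemma~\ref{L:contract}(a) gives
\begin{equation}\label{eq:BF}
\nu(B)\le(1+t^{4D})\,\nu(F)\le(1+e^4)\,\nu(F).
\end{equation}

To bound $\nu(B)$ from below, fix $i,j\in J$ and write
\[
Y=Y_i,\qquad Y_j=(1+a)Y+\rho V,
\]
where $\rho\ge0$, and $V$ has mean zero and variance one and is uncorrelated with $Y$. If $\rho=0$, take $V$ to be an independent standard Gaussian. The pair $(Y,V)$ is log-concave and $\E Y^2\ge\nu(H_i)\ge\eta$. By (F3), its density at $(x,v)$ is at most $Ce^{-c_0|v|}$.

On $H_i\triangle H_j$ we have $|Y-1|\le|aY+\rho V|$. If $|a|\le1/2$, this implies $|Y-1|\le2|a|+2\rho|V|$. Integrating the density bound gives
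\begin{equation}\label{eq:symm}
\nu(H_i\triangle H_j)\le C(|a|+\rho),
\end{equation}
and this is trivial when $|a|>1/2$.

We claim that
\begin{equation}\label{eq:pair}
\nu(S_i\cap S_j)\le\frac{C\delta^2}{\delta+|a|+\rho}.
\end{equation}
If $|a|+\rho\le4\delta$, this follows from $\nu(S_i)\le C\delta$. Suppose that $|a|+\rho>4\delta$. On $S_i\cap S_j$ we have $1<Y\le1+\delta$ and $|aY+\rho V|\le\delta$. For $\rho>0$ these conditions confine $(Y,V)$ to a region of area $2\delta^2/\rho$, which proves the claim when $\rho\ge|a|$. When $|a|>\rho$, we have $|a|>2\delta$, so the conditions force $\rho|V|\ge|a|/2$. The intersection is then null if $\rho=0$. Otherwise its measure is at most
\[
C\,\frac{\delta^2}{\rho}\,e^{-c_0|a|/(2\rho)}\le\frac{C\delta^2}{|a|}.
\]
This proves \eqref{eq:pair}.

By \eqref{eq:symm} and \eqref{eq:pair}, $\sum_{i,j\in J}\nu(S_i\cap S_j)\le C\mathcal E$. The Cauchy--Schwarz inequality and \eqref{eq:slab} now give
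\[
\nu(B)\ge\frac{\big(\sum_{j\in J}\nu(S_j)\big)^2}{\sum_{i,j\in J}\nu(S_i\cap S_j)}\ge\frac{(1-eq)^2\eta^2}{C\mathcal E}.
\]
Together with \eqref{eq:BF}, this proves the proposition.
\end{proof}

Neurons with different rates cannot be near copies of each other. In the second step we lower the dimension, and freeze the rate of one neuron each time the largest rate reaches a new rung of an evenly spaced ladder. Whenever the dimension halves, we release every other rung. Freezing constraints along a walk is familiar from discrepancy theory \cite{LM}.

\begin{prop}\label{P:ladder}
Let $0<p<q<1$ and let $D_0$ be a power of two. Let $\mu$ be log-concave with compact support, with $\dim\mu\le2D_0$ and $\mu(H_i)\le p$ for all $i$. Let $F$ be a Borel set. Then there is a log-concave $\nu$ with $\nu(F)=\mu(F)$ and $\nu(H_i)\le q$ for all $i$, such that one of the following holds:
\begin{enumerate}
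\item[(i)] $\dim\nu\le1$;
\item[(ii)] for some $1\le D\le D_0$, we have $\dim\nu\le2D$, and each of the numbers $p+j(q-p)/D$, $j=1,\dots,D$, equals $\nu(H_i)$ for some $i$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $L(\nu)=\max_i\nu(H_i)$. A \emph{state} is a triple $(\nu,D,r)$, where $\nu$ is log-concave with compact support, $D\le D_0$ is a power of two, and $r\in\{0,\dots,D\}$. With $h=(q-p)/D$, we require that
\begin{enumerate}
\item[(1)] $\nu(F)=\mu(F)$ and $\dim\nu\le2D$;
\item[(2)] each of $p+h,\dots,p+rh$ equals $\nu(H_i)$ for some $i$;
\item[(3)] $L(\nu)\le q$ and $L(\nu)<p+(r+1)h$.
\end{enumerate}
The triple $(\mu,D_0,0)$ is a state, and a state with $r=D$ gives (ii).

Given a state with $r<D$, choose $r$ neurons as in (2). Apply Lemma~\ref{L:loc} to $\nu$, with the indicators of their halfspaces and of $F$. These are $r+1\le D$ functions. Fix an outcome $(\nu_t)$ for which (a)--(c) of that lemma hold and $\nu_t(H_i)\to\nu_\infty(H_i)$ for all $i$. Interpolate by setting $\nu_{t+u}=(1+u\ell_t)\nu_t$ for $0\le u\le1$. Every $\nu_s$, $s\in[0,\infty]$, is a log-concave probability measure satisfying (1) and (2). Moreover, $L(\nu_s)$ is continuous on $[0,\infty]$.

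If $L(\nu_s)=p+(r+1)h$ for some $s\in[0,\infty]$, then $(\nu_s,D,r+1)$ is a state.

Otherwise $L(\nu_\infty)<p+(r+1)h\le q$, and $\dim\nu_\infty\le D$. If $D=1$, we have (i). If $D\ge2$, then $(\nu_\infty,D/2,\lfloor r/2\rfloor)$ is a state. Indeed, the new spacing is $2h$, the even rungs are still occupied, and $(r+1)h\le(\lfloor r/2\rfloor+1)\cdot2h$.

Each step either increases $r$ with $D$ fixed or halves $D$, so the process ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:go}]
(a) We may assume that $k$ is an integer, that $p\ge3/10$, and that the input distribution $\mu$ has compact support. Let $q=(p+1/e)/2$, $F=\{y\mid\sigma(y)\notin\M\}$ and $\varepsilon=\mu(F)$. We may also assume that $\varepsilon\le1/20$, so that Lemma~\ref{L:group} provides at most $8k$ groups.

Apply Lemma~\ref{L:loc} to the indicators of $F$ and of the unions $\bigcup_{i\in G}H_i$. We obtain a compactly supported log-concave measure of dimension at most $8k+1$, under which $F$ has measure $\varepsilon$ and all rates are at most $p$. Apply Proposition~\ref{P:ladder} to this measure, with $8k\le D_0<16k$, and let $\nu$ be the result.

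In case (i), $\nu$ is supported on a line, and each $H_i$ meets that line in a half-line or not at all. Half-lines pointing in the same direction are nested, so $\nu(\bigcup H_i)\le2q$. Since $\emptyset\notin\M$, we get $\varepsilon\ge1-2/e$.

In case (ii), let $J$ consist of one neuron from each rung, numbered in order. Then $\nu(H_i\triangle H_j)\ge(q-p)|i-j|/D$, and so
\[
\mathcal E\le\frac1D\sum_{i,j=1}^D\frac1{1+(q-p)|i-j|}\le1+\frac{2(1+\log D)}{q-p}.
\]
Since $D<16k$, Proposition~\ref{P:cross} with $\eta=p$ gives $\varepsilon\ge c(p)/\log(2k)$.

(b) Regard $Uy\in\R^n$ as the input, so that the dimension is at most $n$. Apply Proposition~\ref{P:cross} with $J=[n]$ and $q=p$. Here $\mathcal E\le1+1/\eta$.
\end{proof}

\subsection{Population codes}

\begin{proof}[Proof of Theorem~\ref{T:manifold}]
Clearly (ii) implies (i). Given (iii), let $X_{a,i}=Z_a-\xi_{a,i}$, where the $\xi_{a,i}$ are independent of each other and of $Z$, with distribution functions $F_a$. This vector is log-concave and its pattern has law $Q_n^\pi$, which proves (ii).

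Assume (i), and choose $\eta>0$ with $\Sc\subseteq[\eta,1-\eta]^T$. For each $n$, take a log-concave vector $(X^n_{a,i})_{a\le T,\,i\le n}$ whose pattern has law within $\eta/(2n)$ of $Q_n^\pi$. All its rates lie in $[\eta/2,1-\eta/2]$. We may therefore rescale each coordinate to have variance one, and the means are then bounded by Chebyshev's inequality. By (F3), the tails are uniformly exponential.

A diagonal subsequence converges in law to an infinite array $(X_{a,i})$ with log-concave finite marginals, unit variances and bounded means. Its coordinates have no atoms, so the pattern of $(X_{a,i})_{i\le n}$ has law exactly $Q_n^\pi$. By the law of large numbers, the vector of frequencies
\[
r^n_a=\frac1n\,\#\{i\le n\mid X_{a,i}>0\}
\]
converges in law to $\pi$. All of this remains true if we pass to a subsequence of the indices $i$, as we now do.

The array is bounded in $L^2$, so we may assume that $X_{a,i}$ converges weakly in $L^2$ to some $Z_a$, for each $a$. Each $Z_a$ lies in the closed linear span of the array. By (F1), the vector $Z$ together with any finitely many $X_{a,i}$ is log-concave. The residuals $\xi_{a,i}=Z_a-X_{a,i}$ tend weakly to zero in $L^2$. Passing to a further subsequence, we may assume that
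\[
|\operatorname{Cov}(\xi_{a,i},\xi_{a,j})|\le2^{-j}\qquad(i<j),
\]
and that the law of $\xi_{a,i}$ converges to a log-concave law $\gamma_a$. This law has mean zero, by uniform integrability.

Suppose that $\gamma_a$ were a point mass. Then $X_{a,i}-X_{a,i+1}\to0$ in probability. The densities of the $X_{a,i}$ are at most $1$, so the probability that these two neurons are in different states would tend to zero. But that probability equals $\int2r_a(1-r_a)\,d\pi>0$. Thus $\gamma_a$ has a log-concave density. Let $F_a$ be its distribution function.

The covariance matrix $A$ of $(\xi_{a,1},\dots,\xi_{a,n})$ satisfies $\operatorname{tr}A^2=O(n)$. By (F6), for every smooth compactly supported $\phi$,
\[
\operatorname{Var}\Big(\frac1n\sum_{i\le n}\phi(\xi_{a,i})\Big)=O(n^{-1/2}).
\]
So the empirical distribution of the residuals converges in probability to $\gamma_a$. As $F_a$ is continuous, the empirical distribution functions converge to it uniformly, in probability. Since $X_{a,i}>0$ exactly when $\xi_{a,i}<Z_a$, it follows that $r_a^n\to F_a(Z_a)$ in probability. This proves (iii).

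Finally, each $F_a$ maps the interior of the support of its density homeomorphically onto $(0,1)$. Under (iii), the product of the inverse maps carries $\pi$ to the law of $Z$. It therefore carries the compact set $\Sc$ homeomorphically onto the support of $Z$, which is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:ring}]
We use the Hubbard--Stratonovich transform. The observation that it is log-concave at weak coupling also underlies \cite{BB}. Let $v_i=(\cos\varphi_i,\sin\varphi_i)$. Then $R_{n,\beta}$ is the marginal law of $s$ under the joint weight
\[
\exp\Big(-\frac{n|z|^2}{2\beta}+\sum_is_i\langle z,v_i\rangle\Big),\qquad z\in\R^2 .
\]
Given $z$, the neurons fire independently with probabilities $g(\langle z,v_i\rangle)$, where $g(x)=1/(1+e^{-2x})$ is a logistic distribution function. The density of $z$ is proportional to $e^{-n\Phi_n}$, where
\[
\Phi_n(z)=\frac{|z|^2}{2\beta}-\frac1n\sum_i\log\cosh\langle z,v_i\rangle .
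\]
Since $\sum v_iv_i^{\top}=\frac n2I$, the Hessian of $\Phi_n$ is at least $(\frac1\beta-\frac12)I$. For $\beta\le2$, therefore, $z$ is log-concave. Subtracting independent logistic noise from each $\langle z,v_i\rangle$ gives a feedforward realization.

Now let $\beta>2$. We have $\Phi_n(z)\ge|z|^2/(2\beta)-|z|$, and $\Phi_n(z)\to\psi(|z|^2)$ locally uniformly, where
\[
\psi(x)=\frac x{2\beta}-\frac1{2\pi}\int_0^{2\pi}\log\cosh(\sqrt x\cos\varphi)\,d\varphi .
\]
The function $\psi$ is strictly convex, because $\tanh(u)/u$ is strictly decreasing for $u>0$. It tends to infinity, and $\psi'(0)=\frac1{2\beta}-\frac14<0$. So it has a unique minimizer $\rho^2>0$, and by Laplace's method $|z|\to\rho$ in probability. The law of $z$ is invariant under rotation by $2\pi/n$, so it converges to the uniform law on the circle $|z|=\rho$.

Fix $N$, and take the $N$ neurons nearest to each of the directions $(1,0)$ and $(0,1)$. As $n\to\infty$, their joint law converges to a population code with two types, whose neural manifold is the simple closed curve $\{(g(\rho\cos\varphi),g(\rho\sin\varphi))\}$. By Theorem~\ref{T:manifold}, for some $N$ this limit is at positive distance from the feedforward distributions. Restriction to a subpopulation preserves feedforward distributions and does not increase distances, so the claim follows.
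\end{proof}

\appendix
\section{The localization lemma}

We prove Lemma~\ref{L:loc} by a discrete version of Eldan's random linear reweighting \cite{Eldan}. If $m\le d$, take the constant sequence. Otherwise rescale so that $\operatorname{supp}\mu$ has diameter at most $1/2$.

Given $\mu_t$, let $b_t$ be its mean, $A_t$ its covariance, and $a_t$ the $(d+1)$-st largest eigenvalue of $A_t$. The $d$ linear equations
\[
\int\langle u,x-b_t\rangle f_j(x)\,d\mu_t(x)=0,\qquad j=1,\dots,d,
\]
have a unit solution $u_t$ in the span of the top $d+1$ eigenvectors of $A_t$. It satisfies $|A_tu_t|\ge a_t$.

Let $X\sim\mu$. Conditionally on $X$ and on $s_0,\dots,s_{t-1}$, choose $s_t=\pm1$ with probability $\frac12(1\pm\langle u_t,X-b_t\rangle)$. Set
\[
\ell_t(x)=s_t\langle u_t,x-b_t\rangle,\qquad\mu_{t+1}=(1+\ell_t)\mu_t .
\]
By Bayes' rule, $\mu_t$ is the conditional law of $X$ given $s_0,\dots,s_{t-1}$. It is log-concave by (F1). Properties (a) and (b) hold for finite $t$ by construction.

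Let $\mu_\infty$ be the conditional law of $X$ given all the signs. Martingale convergence gives the last assertion of the lemma, and hence (b) for $t=\infty$. Applied to a countable dense set of continuous functions, it also shows that $\mu_t\to\mu_\infty$ weakly, almost surely. So $\mu_\infty$ is log-concave, with covariance $\lim A_t$.

Finally, $(b_t)$ is a bounded martingale with increments $s_tA_tu_t$. Therefore $\E\sum_ta_t^2<\infty$, and $a_t\to0$ almost surely. The covariance of $\mu_\infty$ thus has rank at most $d$, which is (c). \qed

\end{document}
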